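# The Price of Width in Neuroevolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fischer, Larsen and Witt showed that their (1+1) neuroevolution algorithm can learn simple unions of circular arcs efficiently with one or two hidden neurons. We ask what happens when the network has more neurons than the problem needs. On every union of arcs, the runtime becomes exponential in the number $N$ of neurons, and we determine the base. For a wide range of resolutions, the expected time from the worst initial network is $(\beta+o(1))^N$. Here $\beta\in[2,4)$ is given explicitly by perimeters of convex hulls. For $k$ equally spaced arcs, the same base governs random initialization. It equals $2$ for Half and $2.5406\ldots$ for TwoQuarters, is largest for $k=3$, and is exactly $2$ again for all $k\ge 11$. The slowdown is caused by the neutral drift of neurons that do not affect the fitness.

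## 1 Introduction

Neuroevolution trains neural networks by mutation and selection. If the topology is fixed, the width of the network must be chosen before one knows how many neurons the problem requires. A generous choice looks safe. A spare neuron can be switched off, and it may help the search to leave a local optimum.

The runtime analysis of neuroevolution was started by Fischer, Larsen and Witt [FLW23]. Their (1+1) NA evolves an OR of $N$ threshold neurons, with parameters discretized at resolution $r$, to classify the points of the unit circle. Using the harmonic mutation of [DRWW11], they proved bounds polylogarithmic in $r$ for $N=1$ and, with constant probability, for $N=2$. Their bound for general $N$ is $O((r\log r+r)^{2N})$. They proposed $k$ equally spaced arcs as a further benchmark and suggested letting both $r$ and $N$ grow. Later work treats other activation functions and dynamic fitness evaluation [FWW24], architecture search [LQS24, LQ+25], and regret with online learning [LC26]. To our knowledge, none of it determines how the runtime of the (1+1) NA depends on the width. For gradient descent, surplus neurons are known to worsen the convergence rate [XD23], which is a different effect.

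We keep the problem fixed and let the width grow. Redundant neurons then drift through all positions at which they do no harm. In particular, they accumulate on the negative arcs that the network already misclassifies. Such an arc can be corrected only when all of them have left one of its points at the same time. This is an entropy barrier in the sense of van Nimwegen and Crutchfield [NC00]. Precise runtimes on plateaus are known for several pseudo-Boolean functions [AD18, DK23].

The height of our barriers can be computed because [FLW23] encode a neuron by the angle and offset of its line. The uniform distribution on these parameters is the invariant measure on lines from integral geometry. By the Cauchy–Crofton formula, the probability that a neuron avoids a set is therefore determined by the perimeter of the set's convex hull. For example, two neurons suffice for the benchmark TwoQuarters, but with $N$ neurons it takes time
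$$\left(\frac{3\pi-2\sqrt2}{3\pi-2\sqrt2-4}+o(1)\right)^N.$$
The first improvement takes only $(2+o(1))^N$ steps, so the main obstacle arises after the initial plateau has been left.

The technical difficulty is that the algorithm enters each new plateau far from equilibrium. We handle this by combining a bound on occupation times, valid from every starting point, with a drift argument. The general tools are classical: canonical paths [JS89, DS91], Kac's moment formula [FP99], and exponential drift [Haj82].

Section 2 defines the setting and the geometric quantities. Section 3 contains the theorems and their proofs, and Section 4 evaluates the bases for the benchmarks.

## 2 Preliminaries

We work in the two-dimensional model of [FLW23].

### 2.1 Networks

The unit circle is $\mathbb R/2\pi\mathbb Z$ with the arc-length distance. A *neuron* is a pair $(\varphi,b)\in\Lambda=\mathbb Z_r\times\{0,\dots,r\}$ of angle and bias. It outputs 1 on the closed arc with center $2\pi\varphi/r$ and half-width $\arccos(2b/r-1)$. We call these arcs *grid arcs*. For $b=r$ we regard the arc as empty, which changes no fitness value. The smallest positive half-width is
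$$h=\arccos(1-2/r)=\Theta(r^{-1/2}),$$
and consecutive half-widths differ by at most $h$.

A search point $x\in\Lambda^N$ represents the OR of its neurons. Its *covered set* $C(x)$ is the union of their arcs, and its *uncovered set* $U(x)$ is the complement. For a set $K$ of points, $\Lambda_K$ denotes the set of neurons whose arcs are disjoint from $K$.

### 2.2 Algorithm

Given a set $S$ of positive points, the *error* of $x$ is the length of $C(x)\mathbin\triangle S$. The fitness $f(x)$ is $1$ minus the error divided by $2\pi$.

The (1+1) NA draws $x_0$ uniformly from $\Lambda^N$, unless a starting point is specified. In each step it mutates each of the $2N$ coordinates independently with probability $1/(2N)$. A mutation adds $\pm\ell$, modulo $r$ for angles and modulo $r+1$ for biases. The sign is uniform, and $\Pr(\ell=i)=1/(iH_r)$ for $1\le i\le r$, where $H_r=\sum_{i\le r}1/i$. The offspring is accepted unless its fitness is smaller.

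The probability $Q(x,y)$ of creating $y$ from $x$ is symmetric in $x$ and $y$. We will use the estimates
$$Q(x,y)\ge \tfrac14(4NrH_r)^{-2d}\quad\text{if $x$ and $y$ differ in at most $d$ neurons,}\tag{1}$$
$$\Pr(\text{a step mutates at least $d$ neurons})\le \tbinom Nd N^{-d}\le 1/d!.\tag{2}$$

The *optimization time* $T$ is the first time at which the fitness is maximal on $\Lambda^N$. In [FLW23], the run instead stops within one grid step of a real-valued optimum. Our lower bounds do not depend on this convention, since they already hold for reaching a sufficiently small constant error.

### 2.3 Problems

A *target* $S$ is a union of $k\ge1$ disjoint closed arcs of positive length whose complement consists of $k$ open arcs $G_1,\dots,G_k$, the *gaps*. For $J\subseteq[k]$, let $G_J=\bigcup_{j\in J}G_j$. A gap is *open* in $x$ if it meets $U(x)$.

The target $\mathrm{Arcs}_k$ has $k$ arcs and $k$ gaps, all of length $\pi/k$. Thus $\mathrm{Arcs}_1$ is Half and $\mathrm{Arcs}_2$ is TwoQuarters.

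**Definition 1.** Let $p(\emptyset)=1$, and for a nonempty set $K$ let
$$p(K)=\frac1{4\pi}\int_0^{2\pi}\bigl(1-\cos\operatorname{dist}(\theta,K)\bigr)\,d\theta .$$
For $J\subsetneq[k]$, let
$$\rho(J)=\frac{p(G_J)}{\max\{p(G_J\cup\{u\}) : u\in\overline{G_j},\ j\notin J\}} .$$
The two *bases* of the target are
$$\alpha=\max_{0\le i<k}\ \min_{|J|=i}\rho(J),\qquad \beta=\max_{J\subsetneq[k]}\rho(J).$$

For nonempty $K$, the Cauchy–Crofton formula [San76] says that $4\pi p(K)$ is $2\pi$ minus the perimeter of the convex hull of $K$. We verify directly the properties we need. Let
$$g(t)=t-2\sin(t/2),\qquad 0\le t\le 2\pi.$$

**Lemma 1.**

(a) $|\Lambda_K|/|\Lambda|=p(K)+O(1/r)$, uniformly in $K$.

(b) On nonempty sets, $p$ is Lipschitz with respect to the Hausdorff distance.

(c) If $K\neq\emptyset$ and the complement of $\overline K$ consists of arcs of lengths $\ell_1,\dots,\ell_n$, then $4\pi p(K)=\sum_i g(\ell_i)$.

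(d) The function $g$ is strictly convex, and $g(t)/t^3$ is strictly decreasing.

(e) $2\le\alpha\le\beta<4$.

*Proof.* A neuron centered at $\theta$ avoids $K$ if $2b/r-1>\cos\operatorname{dist}(\theta,K)$, and it meets $K$ if the reverse strict inequality holds. The right-hand side is 1-Lipschitz in $\theta$ and in $K$. This gives (a) and (b).

An arc of length $\ell$ contributes $2\int_0^{\ell/2}(1-\cos v)\,dv=g(\ell)$ to the integral, which gives (c). Statement (d) follows from $g''(t)=\frac12\sin(t/2)$ and $g(t)/t^3=2\int_0^1(\sin(tv/4)/t)^2\,dv$.

For (e), note that $\rho(\emptyset)=2$. If $J\ne\emptyset$, adding $u$ splits one arc into parts of lengths $\ell,\ell'>0$. By (d), $g(\ell)+g(\ell')\ge 2g(\frac{\ell+\ell'}2)>g(\ell+\ell')/4$, so $\rho(J)<4$. ∎

## 3 Runtime Analysis

We begin with a simple bound that needs no relation between $N$, $r$ and the target. It applies to every symmetric mutation operator, including the local operator of [FLW23]. The counting step is standard for random coverings of the circle, cf. [SH82].

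**Theorem 1.** *Let $r$ be even. With probability at least $1-(t+1)N2^{1-N}$, all of $x_0,\dots,x_t$ classify the whole circle as positive.*

*Proof.* Consider the walk that applies the same mutations but accepts all of them. It is uniformly distributed at every time, and it agrees with the algorithm as long as it covers the circle. So it suffices to show $\Pr(U(x)\ne\emptyset)\le N2^{1-N}$ for a uniform $x$.

Assign to each neuron a point just beyond the counterclockwise end of its arc, before the next endpoint of any grid arc. For empty and full arcs, take any point that is not an endpoint. If $U(x)\neq\emptyset$, then one of the $N$ assigned points is uncovered. The involution $(\varphi,b)\mapsto(\varphi+r/2,r-b)$ exchanges the neurons that cover such a point with those that do not. Hence the other $N-1$ neurons all miss it with probability $2^{1-N}$. ∎

For $\mathrm{Arcs}_k$ with $N=k$, it was suggested in [FLW23] that the probability of an efficient run is at least $c^{-k}$. Theorem 1 shows that an exponentially small probability is unavoidable.

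The initial plateau need not be the hardest one. From now on the target is fixed, $N\to\infty$, and $r=r(N)$ satisfies
$$r\to\infty,\qquad \ln r=o(N^{1/12}).\tag{3}$$
This includes $r=N^c$ for every constant $c>0$. We put
$$\lambda=\sqrt N\ln(Nr)+\frac N{\sqrt r},\qquad s=\frac N{\ln^5 r}.$$
By (3), $\lambda=o(s)$ and $s=o(N)$. All statements below assume that $N$ is sufficiently large.

**Theorem 2.** *Fix a target and $\varepsilon\in(0,1)$, and assume (3).*

1. *From every starting point, $\mathrm E[T]\le e^{O(\lambda)}\beta^N$.*
2. *There is a starting point from which $T\ge(\beta-\varepsilon)^N$ with probability $1-e^{-\Omega(s)}$.*
3. *With uniform initialization, $T\ge(\alpha-\varepsilon)^N$ with probability $1-e^{-\Omega(s)}$.*

*In particular, the worst-case expected optimization time is $(\beta+o(1))^N$.*

We first prove the upper bound. This requires some facts about the sets that a network can represent.

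**Lemma 2.** *Let $K$ be a closed arc other than the whole circle.*

(a) *If $|K|\ge4h$, then $K$ contains a grid arc that misses at most $2h$ at either end.*

(b) *If $|K|\ge3h$, then $K$ contains a connected union of grid arcs that misses at most $2\pi/r$ at either end.*

(c) *Every union of grid arcs with $n$ components is a union of at most $3n$ grid arcs.*

*Proof.* Note that $2\pi/r\le h$. For (a), take a center within $\pi/r$ of the midpoint and the largest half-width not exceeding $|K|/2-\pi/r$. For (b), take all grid arcs of half-width $h$ inside $K$.

For (c), the whole circle is itself a grid arc. Any other component contains a grid arc of length at least $2h$ at each of its ends. These two arcs cover the component if its length is at most $4h$. Otherwise add the arc from (a). ∎

Let $M=\lceil\sqrt N\rceil$ and $m=3(M+1)$.

**Definition 2.** A search point $x$ is *fragmented* if $C(x)$ has more than $M$ components. It is *$J$-regular* if it is not fragmented and $U(x)$ has Hausdorff distance at most $12h$ from $G_J$. For $J=\emptyset$ this means $U(x)=\emptyset$. A point that is not $J$-regular for any $J\subseteq[k]$ is *irregular*.

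The open gaps of a $J$-regular point are exactly those in $J$. By Lemma 2(c), the non-fragmented points have at most $|\Lambda|^m=e^{O(\lambda)}$ different uncovered sets.

**Lemma 3.** *No fragmented point is optimal. From every start, the expected number of steps spent at fragmented points is at most $e^{O(\lambda)}$.*

*Proof.* Let $x$ be fragmented. Suppose first that at least $M/2$ components of $C(x)$ lie inside gaps. One of them is formed by at most $2\sqrt N$ neurons. Making these neurons empty reduces the error by at least $2h$.

Otherwise, choose a grid arc in each positive arc by Lemma 2(a), and let $D$ be their union. Components have length at least $2h$, so at most $4k$ of them meet $S\setminus D$. Hence more than $M/2-4k>k$ components lie inside $D$, and in particular $D\not\subseteq C(x)$. Replace $k$ neurons from these components by the arcs of $D$. The new covered set is $C(x)\cup D$. It has smaller error and at most $M/2+5k\le M$ components.

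By (1), the mutation described has probability at least $e^{-O(\lambda)}$ in either case. The first kind can occur at most $\pi/h$ times in a run, and the second at most $|\Lambda|^m$ times. ∎

The next lemma bounds how much room the neurons must give up to allow an improvement. For the uncovered set $U$ of a non-fragmented point, let $\rho_U=\rho(J)$ if the point is $J$-regular with $J\ne[k]$. In all other cases let $\rho_U=1$.

**Lemma 4.** *Every optimal point is $[k]$-regular. If $x$ is neither fragmented nor optimal and $U=U(x)$, then there is a strictly fitter $x'$ with at most $m$ nonempty neurons such that*
$$|\Lambda_U|\le(1+O(h))\,\rho_U\,|\Lambda_{U\cup U(x')}|.$$

*Proof.* Let $x$ be any non-fragmented point. The covered sets constructed below have at most $M+1$ components, so $m$ neurons suffice to represent them.

Let $G_j'$ consist of the points of $G_j$ at distance at least $5h$ from $S$. If $u\in G_j'$ has distance at least $5h$ from $U$, we can *cut at $u$* as follows. Remove $(u-h,u+h)$ from its component of $C(x)$, and apply Lemma 2(b) to the one or two remaining arcs. This reduces the error by at least $2h-8\pi/r>0$. The new uncovered set contains $U$ and is within Hausdorff distance $2h$ of $U\cup\{u\}$.

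Every set within distance $O(h)$ of the gaps has $p$-value $\Omega(1)$. For such sets, the additive errors in Lemma 1(a,b) are therefore factors $1+O(h)$. There are four cases.

*Case 1: Some $v\in U$ has distance more than $2h$ from all gaps.* Add a grid arc of half-width $h$ whose center is within $\pi/r$ of $v$. It lies in $S$, so the fitness increases. Since $U(x')\subseteq U$, the inequality is trivial.

*Case 2: $x$ is irregular and Case 1 does not apply.* Let $J$ index the gaps at distance at most $2h$ from $U$. Every point of $U$ is within $2h$ of $G_J$. As $x$ is not $J$-regular, some $G_j$ with $j\in J$ has a point at distance more than $12h$ from $U$. On $G_j'$, the distance to $U$ thus takes a value at most $7h$ and a value above $7h$. Cut at a point where it equals $7h$. Then $U(x')$ is within Hausdorff distance $O(h)$ of $U$, and the inequality follows.

*Case 3: $x$ is $J$-regular with $J\neq[k]$.* Cut at a point of some $G_j'$, $j\notin J$, within $5h$ of a maximizer in the definition of $\rho(J)$. Then $p(U)/p(U(x'))=(1+O(h))\rho(J)$.

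These three cases and Lemma 3 show that optimal points are $[k]$-regular.

*Case 4: $x$ is $[k]$-regular and not optimal.* Let $x'$ be optimal. Both $U$ and $U\cup U(x')$ are within Hausdorff distance $12h$ of $G_{[k]}$. ∎

We now turn this volume estimate into a bound on time. For the lower bounds, we need it for arbitrary subsets of a plateau and for finite horizons.

**Lemma 5.** *Let $U$ be the uncovered set of a point that is neither fragmented nor optimal, and let $\Sigma=\{x:U(x)=U\}$. Then $\Sigma\subseteq\Lambda_U^N$ and $|\Sigma|\ge e^{-O(\lambda)}|\Lambda_U|^N$. For every $B\subseteq\Sigma$, every $t^*\in[2,\infty]$ and every start, the expected number of times $t<t^*$ with $x_t\in B$ is at most*
$$e^{O(\lambda)}\Bigl(1+\frac{|B|}{|\Sigma|}\min\{t^*,\rho_U^N\}\Bigr).\tag{4}$$

*Proof.* Let $n=|\Lambda_U|$, and choose $w\in\Lambda_U^m$ whose arcs cover the complement of $U$. Then
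$$\{w\}\times\Lambda_U^{N-m}\subseteq\Sigma\subseteq\Lambda_U^N,$$
which proves the first claim.

Let $L\supseteq\Sigma$ be the set of all points with the same fitness as those in $\Sigma$. The algorithm never returns to $L$ after leaving it, so we may assume that it starts in $L$. Kill the process when it leaves $L$, and also independently with probability $1/t^*$ in each step. The resulting matrix $P$ on $L$ is symmetric and substochastic. For $\psi\colon L\to\mathbb R$, the form $\mathcal E(\psi)=\langle\psi,(I-P)\psi\rangle$ equals
$$\frac{\|\psi\|_2^2}{t^*}+\Bigl(1-\frac1{t^*}\Bigr)\Biggl(\frac12\sum_{x,y\in L}Q(x,y)(\psi(x)-\psi(y))^2+\sum_{\substack{x\in L\\ f(y)>f(x)}}Q(x,y)\psi(x)^2\Biggr).$$
Let $\bar\psi$ be the mean of $\psi$ over $\Sigma$.

*Step 1: the variance.* Join $x,y\in\Sigma$ by the following path. Replace the first $m$ neurons of $x$ by $w$ in one step. Change the other neurons to those of $y$ one at a time. Finally replace $w$ by the first $m$ neurons of $y$.

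This path stays in $\Sigma$ and has at most $N$ steps, each with $Q\ge e^{-O(\lambda)}$. A given transition at a given position of the path determines at least $N-m$ of the $2N$ neurons of $(x,y)$. It is therefore used there by at most $n^{N+m}$ pairs. By the Cauchy–Schwarz inequality,
$$\sum_{x,y\in\Sigma}(\psi(x)-\psi(y))^2\le N^2n^{N+m}e^{O(\lambda)}\mathcal E(\psi).$$
Dividing by $2|\Sigma|\ge n^{N-m}$ gives
$$\sum_{x\in\Sigma}(\psi(x)-\bar\psi)^2\le e^{O(\lambda)}\mathcal E(\psi).\tag{5}$$

*Step 2: the mean.* Take $x'$ from Lemma 4 and let $\Gamma=\{w\}\times\Lambda_{U\cup U(x')}^{N-m}\subseteq\Sigma$. Then $|\Sigma|/|\Gamma|\le e^{O(\lambda)}\rho_U^N$. From any point of $\Gamma$, replacing $w$ by $m$ neurons representing $C(x')$ produces the covered set $C(x')$, which is an improvement. Hence $\sum_{x\in\Gamma}\psi(x)^2\le e^{O(\lambda)}\mathcal E(\psi)$.

Together with (5), this yields $|\Gamma|\bar\psi^2\le e^{O(\lambda)}\mathcal E(\psi)$. Also $|\Sigma|\bar\psi^2\le\|\psi\|_2^2\le t^*\mathcal E(\psi)$ if $t^*$ is finite. Therefore
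$$|\Sigma|\bar\psi^2\le e^{O(\lambda)}\min\{t^*,\rho_U^N\}\,\mathcal E(\psi).$$
Using $\psi^2\le2(\psi-\bar\psi)^2+2\bar\psi^2$ and (5) again, we obtain
$$\sum_{x\in B}\psi(x)^2\le A\,\mathcal E(\psi)\quad\text{for all }\psi,\tag{6}$$
where $A\ge1$ has the form (4).

*Step 3: arbitrary starting points.* Each row sum of $P$ is at most $1-\min_{x,y}Q(x,y)$. By (1), the matrix $R=(I-P)^{-1}$ thus has spectral norm at most $(Nr)^{O(N)}$. Let $\Pi$ be the coordinate projection onto $B$. Inequality (6) says $\|\Pi R^{1/2}\|^2\le A$, that is, $\|\Pi R\Pi\|\le A$.

Let $V$ count the visits of the killed process to $B$. Expanding $V^N$ and sorting the $N$ visiting times gives
$$\mathrm E_x[V^N]\le N!\,\bigl((R\Pi)^N\mathbf 1\bigr)(x)\le N!\,\|R\|\,A^{N-1}\sqrt{|L|}.$$
Taking $N$-th roots, Jensen's inequality yields $\mathrm E_x[V]\le(Nr)^{O(1)}A$. Finally, $(1-1/t^*)^t\ge1/4$ for $t<t^*$, so removing the artificial killing costs a factor of at most 4. ∎

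*Proof of the 1st statement of Theorem 2.* Apply Lemma 5 with $B=\Sigma$ and $t^*=\infty$. Sum over the $e^{O(\lambda)}$ possible sets $U$, use $\rho_U\le\beta$, and add the bound of Lemma 3. ∎

Since $\rho_U=1$ at irregular non-fragmented points, the same sum shows that from every start,
$$\mathrm E[\text{number of steps at irregular points}]\le e^{O(\lambda)}.\tag{7}$$

We turn to the lower bounds. Lemma 5 allows up to $e^{O(\lambda)}$ visits even to a very small set. We will show that so few steps are not enough to open a gap covered by many neurons.

Fix a constant $a\in(0,1)$ such that every positive arc is longer than $3a$. Let $\xi\le a$ and $\delta$ be small positive constants. Divide the closure of each gap into finitely many closed *test arcs* of length at most $\xi$. A gap is *$\delta$-thick* if each of its test arcs is contained in the arcs of at least $\delta N$ neurons.

**Lemma 6.** *There is a constant $c>0$ with the following property. From any point in which $G_j$ is $(\delta/2)$-thick, the probability that $G_j$ opens within $t$ steps is at most $(t+1)e^{-cs}$.*

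*Proof.* Fix a test arc $K$ of $G_j$ with midpoint $u$. Let $\Phi$ be the set of angles whose center is within $a/2$ of $u$. Let $W$ be the set of biases with half-width in $[a,2a]$. Both sets have size $\Omega(r)$. A neuron with angle in $\Phi$ contains $K$ if its half-width is at least $a$, and it lies in $G_j\cup S$ if its half-width is at most $2a$. A step moves a prescribed angle into $\Phi$, or a prescribed bias into $W$, and changes nothing else, with probability $\Omega(1/(N\ln r))$.

Call a neuron *marked* if it contains $K$, has its angle in $\Phi$, or has its bias in $W$. Let $Y$ count the marked neurons, and let $Z$ count those containing $K$.

Call a neuron *needed* if it alone covers some point of $S$. Among three arcs through a common point, one lies in the union of the other two. So no point lies in three needed arcs, and only $O(1)$ needed neurons have half-width at least $a$. Replacing a single neuron by an arc inside $C(x)\cup S$ is accepted if the neuron is not needed, or if its arc only grows.

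*Claim 1. If $G_j$ is covered and $Y\le N/2$, then $Y$ is larger two steps later with probability $\Omega(1/\ln^4r)$.*

An unmarked neuron that is not needed can be marked by one accepted mutation. If its half-width exceeds $2a$, move its bias into $W$. If its half-width is below $a$, move its angle into $\Phi$. If there are at least $N/4$ such neurons, the claim follows, because the second step mutates nothing with probability at least $1/4$.

Otherwise at least $N/4$ unmarked neurons are needed. Divide $S$ into $O(\ln r)$ closed pieces. Use one piece of length $h$ at each end of a positive arc, and elsewhere use pieces whose length is at most a quarter of their distance from the gaps. Only $O(\ln r)$ needed arcs contain an endpoint of a piece, and no needed arc fits into a piece of length $h$. Hence some piece, at distance $d$ from the gaps and of length at most $d/4$, contains $\Omega(N/\ln r)$ unmarked needed arcs. In particular, $d/h\to\infty$.

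There are $\Omega(rd^2)$ biases with half-width in $[d/2,d]$. For any of these neurons, each such bias is reached by a step of size $O(rd^2)$. The enlarged arc contains the piece and lies in $S$. By the harmonic distribution, a given neuron is enlarged in this way, with no other change, with probability $\Omega(1/(N\ln r))$. So one of them is enlarged with probability $\Omega(1/\ln^2r)$. The others are then no longer needed, and the next step marks one of them with probability $\Omega(1/\ln^2r)$. This proves Claim 1.

*Claim 2. If $G_j$ is covered and $Y-Z$ exceeds a suitable constant, then $Z$ is larger two steps later with probability $\Omega((Y-Z)/(N\ln r))$.*

Consider a marked neuron that does not contain $K$. If its angle is in $\Phi$, its half-width is below $a$, and we enlarge it by moving its bias into $W$. Otherwise its bias is in $W$. Unless it is one of $O(1)$ needed neurons, we move its angle into $\Phi$. Both mutations are accepted and produce an arc containing $K$. This proves Claim 2.

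Let $V$ be either $Y$ or $Z$, and let $V'$ be its value two steps later. The loss $V-V'$ is at most the number $F$ of counted neurons that are mutated in these steps. Since $F$ is dominated by $\mathrm{Bin}(V,2/N)$,
$$\mathrm E[e^{V-V'}]\le \mathrm E[e^F]-\tfrac12\Pr(V'>V)\le1+31V/N-\tfrac12\Pr(V'>V).$$
Choose $y_0=c_1N/\ln^4r$ and then $z_0=c_2N/\ln^5r$, with sufficiently small constants $c_1,c_2>0$. Suppose that $G_j$ is covered and $Y\ge y_0/2$. By the claims, the right-hand side is at most 1 for $V=Y\le y_0$ and for $V=Z\le z_0$. It is always at most 32. Thus
$$\mathrm E[e^{-Y'}]\le e^{-Y}+32e^{-y_0},\qquad \mathrm E[e^{-Z'}]\le e^{-Z}+32e^{-z_0}.\tag{8}$$

Observe the run at even times, and stop when $Y<y_0/2$ or $Z<z_0/2$ for some test arc of $G_j$. Until then $G_j$ is covered and (8) applies to all its test arcs. Initially $Y\ge Z\ge\delta N/2\ge y_0$. Summing (8) for the stopped process and applying Markov's inequality, we stop by time $t$ with probability $O((t+1)e^{-z_0/2})$. If we have not stopped, the gap can be open only at an odd time, after a step that mutated at least $z_0/2$ neurons. By (2), this is covered by the same bound. ∎

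Call a gap *thin* if it is not $\delta$-thick. Every open gap is thin. We identify sets of gaps with subsets of $[k]$.

Let $\mathcal F$ be a family of proper subsets of $[k]$ that is closed under taking subsets. Call $J\in\mathcal F$ an *exit* if $J\cup\{j\}\notin\mathcal F$ for some $j$.

**Lemma 7.** *Let $\gamma\in[2,4]$ and $\varepsilon\in(0,1)$ be constants, and let $\xi,\delta$ be sufficiently small. Assume that*

- *the set of thin gaps of $x_0$ belongs to $\mathcal F$, and*
- *$\rho(J)\ge\gamma$ for every exit $J$ for which some $J$-regular point is at least as fit as $x_0$.*

*Then, with probability $1-e^{-\Omega(s)}$, the set of open gaps belongs to $\mathcal F$ at all times before $t^*=(\gamma-\varepsilon)^N$.*

*Proof.* Call a search point *exposed* if its set of thin gaps is not in $\mathcal F$. Let $\tau$ be the first time at which the set of open gaps is not in $\mathcal F$. We first show that
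$$\mathrm E\bigl[\#\{t<\min\{\tau,t^*\}: x_t\text{ is exposed}\}\bigr]\le e^{O(\lambda)}.\tag{9}$$

By (7), we only have to consider $J$-regular points with $J\in\mathcal F$ that are at least as fit as $x_0$. Fix the uncovered set $U$ of such a point, and let $B$ be the set of exposed points in $\Sigma=\{x:U(x)=U\}$.

Let $K$ be a test arc of a gap outside $J$, with midpoint $u$. Only a fraction $O(\xi+1/r)$ of all neurons contain $u$ but not $K$. By Lemma 1, a uniform neuron from $\Lambda_U$ fails to contain $K$ with probability at most
$$\frac{p(G_J\cup\{u\})}{p(G_J)}+O(\xi)+o(1)\le\frac1{\rho(J)}+O(\xi)+o(1).$$

Now let $u,u'$ lie in the closures of two different gaps outside $J$. Strict convexity of $g$ and $g(0)=0$ give $p(G_J\cup\{u,u'\})<p(G_J\cup\{u\})$. By compactness, the difference is bounded away from zero. So for test arcs in two such gaps, the neuron contains neither with probability at most $1/\rho(J)-c_0+O(\xi)+o(1)$. Here $c_0>0$ depends only on the target.

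In a uniform point of $\Lambda_U^N$ the neurons are independent. Take a union bound over the test arcs and over the at most $2\delta N$ neurons that may contain them. For any prescribed $\eta>0$ and small enough $\xi,\delta$, we find:

- at least one gap outside $J$ is thin with probability at most $(1/\rho(J)+\eta)^N$;
- at least two gaps outside $J$ are thin with probability at most $(1/\rho(J)-c_0+\eta)^N$.

By Lemma 5, passing from $\Lambda_U^N$ to $\Sigma$ costs a factor $e^{O(\lambda)}$. An exposed point of $\Sigma$ has a thin gap outside $J$, and it has two unless $J$ is an exit. For small $\eta$, it follows that $|B|/|\Sigma|\le1/t^*$ if $J$ is an exit, and $|B|/|\Sigma|\le\rho(J)^{-N}$ otherwise. In both cases (4) is $e^{O(\lambda)}$. Summing over $U$ proves (9).

Let $t_1=\lceil e^{cs/3}\rceil$, with $c$ from Lemma 6. Call a time $\sigma$ an *entry* if $x_\sigma$ is exposed and $x_{\sigma-1}$ is not. Each of the following events has probability $e^{-\Omega(s)}$.

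1. There are at least $t_1$ exposed times before $\min\{\tau,t^*\}$. The bound follows from (9), Markov's inequality and $\lambda=o(s)$.
2. Some step before $t^*$ mutates at least $\delta N/2$ neurons. The bound follows from (2) and $t^*\le4^N$.
3. A gap that is $(\delta/2)$-thick at one of the first $t_1$ entries opens within $t_1$ further steps. By Lemma 6 and the strong Markov property, this has probability at most $kt_1(t_1+1)e^{-cs}$.

Suppose that $\tau<t^*$ and that the first two events do not occur. The point $x_\tau$ is exposed and $x_0$ is not, so there is a last entry $\sigma\le\tau$. It is one of the first $t_1$ entries, and $\tau-\sigma<t_1$. As $\mathcal F$ is closed under subsets, some gap that is open at time $\tau$ is $\delta$-thick at time $\sigma-1$. This gap is still $(\delta/2)$-thick at time $\sigma$, so the third event occurs. ∎

*Proof of the 2nd statement of Theorem 2.* Choose $J^*$ with $\rho(J^*)=\beta$, and let $\mathcal F$ consist of the subsets of $J^*$. If $J^*=\emptyset$, let every neuron of $x_0$ cover the circle. Otherwise approximate each component of the complement of $G_{J^*}$ by Lemma 2(a). Build $x_0$ from these arcs, using each at least $\lfloor N/k\rfloor$ times.

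For $\delta<1/k$, all gaps outside $J^*$ are $\delta$-thick. The error of $x_0$ is at most $\sum_{j\notin J^*}|G_j|+4kh$. A $J$-regular point with $J\subsetneq J^*$ has error at least $\sum_{j\notin J}|G_j|$, which is larger. So $J^*$ is the only exit to be checked, and Lemma 7 applies with $\gamma=\beta$. The bound on $T$ follows because all gaps are open in an optimal point. ∎

*Proof of the 3rd statement of Theorem 2.* Let $i$ attain the maximum in the definition of $\alpha$, and let $\mathcal F=\{J:|J|\le i\}$. The exits are the sets of size $i$, and they satisfy $\rho(J)\ge\alpha$. For small $\xi$, a uniform neuron contains a given test arc with probability at least $1/3$. For $\delta<1/4$, a Chernoff bound shows that $x_0$ has no thin gap with probability $1-e^{-\Omega(N)}$. Apply Lemma 7 with $\gamma=\alpha$. ∎

Since the failure probability is $e^{-\Omega(s)}$, polynomially many restarts do not help.

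The upper limit 4 for $\beta$ cannot be lowered. Take two positive arcs of length $\ell$ separated by a gap of length $\ell^2$, and let $J$ consist of the other gap. Then $\rho(J)=g(2\ell+\ell^2)/(g(\ell)+g(\ell+\ell^2))$. This tends to 4 as $\ell\to0$, because $g(t)\sim t^3/24$.

Finally, for equally spaced arcs the two bases coincide. This determines the exponential rate of the algorithm with its usual initialization.

**Theorem 3.** *Fix $k$ and assume (3). With uniform initialization, the optimization time on $\mathrm{Arcs}_k$ is $(\beta_k+o(1))^N$, both in expectation and with probability $1-o(1)$. Here $\beta_k=2$ for $k=1$ and for $k\ge11$, and*
$$\beta_k=\frac{(k-2)\,g(\pi/k)+g(3\pi/k)}{(k-1)\,g(\pi/k)+g(2\pi/k)}\qquad\text{for }2\le k\le10.\tag{10}$$

*Proof.* By Theorem 2 and Markov's inequality, it suffices to show $\alpha=\beta=\beta_k$. We have $\rho(\emptyset)=2$, which settles $k=1$. Let $k\ge2$, write $g_n=g(n\pi/k)$, and let $q_k$ denote the quotient in (10).

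If $|J|=k-1$, the complement of $G_J$ consists of $k-2$ arcs of length $\pi/k$ and one of length $3\pi/k$. By convexity of $g$, the best point $u$ is an endpoint of the remaining gap. Lemma 1(c) gives $\rho(J)=q_k$.

Let $1\le|J|\le k-2$. If two components of the complement of $G_J$ contain gaps, choose $u$ in the shorter of the two. Then $p$ loses less than half of its value, so $\rho(J)<2$. Otherwise one component has length $n\pi/k$ with $n\ge5$. Choose $u$ at distance $\pi/k$ from its end. By Lemma 1(d),
$$\rho(J)\le g_n/g_{n-1}\le(5/4)^3<2.$$

Hence $\alpha=\beta=\max\{2,q_k\}$. The inequality $q_k\le2$ is equivalent to $g_3-2g_2\le kg_1$. By Lemma 1(d),
$$g_3-2g_2\le\bigl(\tfrac{27}8-2\bigr)g_2\le11g_1,$$
so it holds for $k\ge11$. For $2\le k\le10$, direct evaluation gives $q_k>2$, as listed in Section 4. ∎

## 4 Numerical Values

The following values are evaluations of the formulas above, rounded to three decimals.

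| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | $\ge11$ |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $\beta_k$ | 2 | 2.541 | 2.603 | 2.531 | 2.437 | 2.343 | 2.257 | 2.179 | 2.109 | 2.047 | 2 |

For $2\le k\le10$ the last gap is the hardest to open. For $k\ge 11$ the first one is, and the base is then the same as for Half.

Every target with one gap has $\alpha=\beta=2$, including the problem Quarter of [FLW23]. Their fourth benchmark, LocalOpt, has the gaps $(\pi/3,2\pi/3)$, $(\pi,4\pi/3)$ and $(11\pi/6,2\pi)$. Here $\alpha\approx2.281$ and $\beta\approx2.603$. For this problem our result is exact for the worst starting point, but gives only an interval for uniform initialization.

## 5 Conclusions

On every fixed union of arcs, surplus neurons make the (1+1) NA exponentially slow, with a base between 2 and 4. We have determined this base for all targets under worst-case initialization, and for equally spaced arcs also under uniform initialization. The base comes from the geometry of the encoding, through the measure that neutral drift induces on unused neurons.

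For targets with $\alpha<\beta$, the base under uniform initialization remains open. Determining it requires knowing which sets of gaps become open during a run. This is delicate because one mutation can cover part of an open gap while uncovering another. Our sharp bounds also keep $k$ fixed and use harmonic mutation. For $k$ growing with $N$, and for local mutation, we have proved only the lower bound of Theorem 1.

## References

[AD18] D. Antipov and B. Doerr. Precise runtime analysis for plateau functions. arXiv:1806.01331, 2018.

[DK23] B. Doerr and A. J. Kelley. Fourier analysis meets runtime analysis: precise runtimes on plateaus. arXiv:2302.08021, 2023.

[DRWW11] M. Dietzfelbinger, J. E. Rowe, I. Wegener, and P. Woelfel. Precision, local search and unimodal functions. *Algorithmica*, 59(3):301–322, 2011.

[DS91] P. Diaconis and D. Stroock. Geometric bounds for eigenvalues of Markov chains. *Annals of Applied Probability*, 1:36–61, 1991.

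[FLW23] P. Fischer, E. L. Larsen, and C. Witt. First steps towards a runtime analysis of neuroevolution. In *Proc. of FOGA 2023*. arXiv:2307.00799.

[FP99] P. J. Fitzsimmons and J. Pitman. Kac's moment formula and the Feynman–Kac formula for additive functionals of a Markov process. *Stochastic Processes and their Applications*, 79:117–134, 1999.

[FWW24] P. Fischer, J. A. Warwicker, and C. Witt. A runtime analysis of bias-invariant neuroevolution and dynamic fitness evaluation. In *Proc. of GECCO 2024*.

[Haj82] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 14:502–525, 1982.

[JS89] M. Jerrum and A. Sinclair. Approximating the permanent. *SIAM Journal on Computing*, 18:1149–1178, 1989.

[LC26] S. Lin and Y. Chen. Provably sub-linear two-timescale neuroevolution with online plasticity. arXiv:2606.20817, 2026.

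[LQS24] Z. Lv, C. Qian, and Y. Sun. A first step towards runtime analysis of evolutionary neural architecture search. arXiv:2401.11712, 2024.

[LQ+25] Z. Lv, C. Qian, et al. Runtime analysis of evolutionary NAS for multiclass classification. arXiv:2506.06019, 2025.

[NC00] E. van Nimwegen and J. P. Crutchfield. Metastable evolutionary dynamics: crossing fitness barriers or escaping via neutral paths? *Bulletin of Mathematical Biology*, 62:799–848, 2000.

[San76] L. A. Santaló. *Integral Geometry and Geometric Probability*. Addison-Wesley, 1976.

[SH82] A. F. Siegel and L. Holst. Covering the circle with random arcs of random sizes. *Journal of Applied Probability*, 19:373–381, 1982.

[XD23] W. Xu and S. S. Du. Over-parameterization exponentially slows down gradient descent for learning a single neuron. In *Proc. of COLT 2023*.
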